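# An Exact Quantization Requirement for Finite Mixtures with Power-of-Two Component Dimension on Compact Parameter Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Blum, Kaplan and Lu showed that identifiability and nonsingular Fisher information both fail when the parameter dimension $D$ exceeds the inestimable dimension for quantized data (IDQD) $\lambda$. We ask how far the condition $\lambda\ge D$ can be strengthened when each sensor may quantize a block of independent samples. Consider mixtures of $k$ distinct components from a smooth $n$-parameter family, with unknown weights, which are identifiable and regular before quantization. If $n$ is a power of two, the least IDQD with which every compact parameter set can be made identifiable is exactly
$$D+(n-1)\,(k-\alpha(k)),$$
where $\alpha(k)$ is the number of ones in the binary expansion of $k$. The threshold for nonsingular Fisher information is the same. The quantizers and the block length may depend on the compact set, although $k+1$ samples per block suffice for Gaussian location mixtures. In this sense, one sensor observing a univariate Gaussian mixture needs exactly $4k-\alpha(k)$ levels, where parameter counting gives $3k$. The ratio of the threshold to $D$ tends to two as $n$ and $k$ grow, and no smooth, identifiable and regular model has a larger ratio. For other $n$ we give upper and lower bounds.

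**Index Terms.** Quantization, identifiability, Fisher information matrix, finite mixtures, configuration spaces.

## I. Introduction

A sensor network with limited communication must decide how many messages each sensor is allowed to send. Suppose that sensor $j$ of $N$ sends one of $R_j$ messages to a fusion center, which estimates a $D$-dimensional parameter. Zhang, Blum, Kaplan and Lu [1] assess such a system by two criteria, which we state relative to a parameter set $\mathcal C$.

**Definition 1 (Regularity).** The system is *regular on* $\mathcal C$ if its Fisher information matrix (FIM) is nonsingular at every point of $\mathcal C$.

**Definition 2 (Identifiability).** The system is *identifiable on* $\mathcal C$ if distinct points of $\mathcal C$ give distinct laws to the messages.

They introduce the IDQD
$$\lambda=\sum_{j=1}^N (R_j-1) \tag{1}$$
and prove that either criterion, on a set with nonempty interior, forces $\lambda\ge D$. They note that this condition need not be sufficient, but do not determine how large $\lambda$ must be when the quantizers are chosen as well as possible.

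Their framework allows arbitrary vector quantizers. A sensor may collect many samples and quantize them jointly, so its message probabilities can be nonlinear functions of the sampling density. A stronger necessary condition must hold for all of these designs. We prove such a condition for finite mixtures and, when the component dimension is a power of two, construct quantizers that meet it.

### A. Summary of Results

The constructions below assume a smooth model that is identifiable and regular before quantization, in the sense of Assumptions 1 and 2. They apply to any prescribed compact parameter set, on which the quantizers and the block length may depend.

1) An IDQD of $2D$ always suffices. If the parameter space is an open subset of $\mathbb R^D$, then $D$ suffices, so the condition of [1] cannot be improved there (Theorem 1).

2) For mixtures of $k\ge2$ components with $n\ge2$ parameters each, either criterion on one fixed compact set forces $\lambda\ge D+(P-n-1)(k-\alpha(k))$. Here $P$ is the least power of two greater than $n$ (Theorem 2).

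3) For these mixtures, $\lambda=D+(n-1)(k-\alpha(k))$ suffices for both criteria, with one added if $k=3$ and $n$ is odd (Theorem 3). The bounds agree when $n$ is a power of two. They also show that the factor two in item 1 is optimal (Theorem 4).

4) For location mixtures whose noise has a nonvanishing characteristic function, blocks of $k+1$ samples suffice in item 3 (Theorem 5).

5) Among mixtures with $n,k\ge2$, regularity on every compact set is attainable with $\lambda=D$ exactly when $k=2$ and $n\in\{3,7\}$ (Theorem 6).

### B. Related Work

The zero-crossing bound of [2] implies that $4k-2$ moments identify a univariate Gaussian mixture [3]. It also implies that a histogram with $4k-1$ bins does so; see [4]. These results use one sample at a time and cover the whole parameter space. Identifiability of a *generic* mixture from moments is studied in [5]. For general atomic measures, about $2D$ generic measurements suffice [6]. The grouped samples of [7] share a latent label, whereas the samples in our blocks are independent.

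The closest precedent for our approach is in quantum tomography. Nonembedding theorems give lower bounds on the number of measurement outcomes in [8], [9]. Kech, Vrana and Wolf [9] also show that measurements on several copies of a state approximate arbitrary smooth embeddings. Theorem 1 adapts that idea to deterministic quantizers.

The closest topological work concerns regular and skew embeddings [10]–[12]. With one sample per block, a system that is regular everywhere gives a $k$-skew embedding of the component family. Blagojević, Lück and Ziegler [12] state the number in our Theorem 2 as a bound for such embeddings, using the same characteristic class. Some computations in [12] were revised in [13], so we include a direct proof, using the standard test manifolds described in [13]. For $n=2$, a rank reduction like our Lemma 1 is known from work on the immersion conjecture [14].

Our main contribution is the exact threshold. The obstruction persists for nonlinear quantization, and vector quantizers attain it for both criteria in every power-of-two dimension.

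### C. Notation and Organization

We write $S_k$ for the symmetric group. For a vector bundle $\zeta$, the sum of $i$ copies is $i\zeta$, the total Stiefel–Whitney class is $w(\zeta)$, and $\bar w(\zeta)=w(\zeta)^{-1}$. In bundle sums, $\mathbb R^i$ is the trivial bundle. A *complement* of $\zeta$ is a bundle $\nu$ such that $\zeta\oplus\nu$ is stably trivial.

Section II describes the model, and Section III relates the IDQD to embeddings. Sections IV and V give the lower and upper bounds. Section VI contains refinements, and Section VII concludes. The longer proofs are in the appendices.

## II. Quantized Mixture Model and Required IDQD

Let $\{p_\theta:\theta\in M\}$ be densities on a Euclidean space, indexed by a smooth $D$-dimensional manifold $M$. In a *block system*, each sensor independently draws $K$ independent samples from $p_\theta$. Sensor $j$ applies a deterministic measurable map with $R_j$ outputs to its block. A superquantizer in the sense of [1] is such a map, with $R_j=\prod_lR_{jl}$.

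**Assumption 1.** The map $\theta\mapsto p_\theta$ from $M$ to $L^1$ is continuously differentiable.

**Assumption 2.** This map is injective, and its differential is injective at every point.

Let $q_j^{(s)}(\theta)$ be the probability that sensor $j$ sends message $s$. Collect the probabilities with $s<R_j$ in a map $\Psi:M\to\mathbb R^\lambda$, which is $C^1$ under Assumption 1. In local coordinates the FIM is
$$\mathbf J(\theta)=\sum_{j,s}\frac{\nabla q_j^{(s)}(\theta)\,\nabla q_j^{(s)}(\theta)^T}{q_j^{(s)}(\theta)}.$$
Messages of probability zero have zero gradient and are omitted. Thus the system is regular on $\mathcal C$ exactly when $d\Psi$ is injective at each point of $\mathcal C$. It is identifiable on $\mathcal C$ exactly when $\Psi$ is injective on $\mathcal C$.

**Definition 3 (Required IDQD).** The number $\lambda_{\rm id}$ is the least $\lambda$ such that, for every compact $\mathcal C\subset M$, some block system with IDQD $\lambda$ is identifiable on $\mathcal C$. The number $\lambda_{\rm reg}$ is defined in the same way using regularity.

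Lower bounds on these numbers also apply to systems that work on all of $M$. The results of [1] give $\lambda_{\rm id},\lambda_{\rm reg}\ge D$.

Now let $\{f_\eta:\eta\in\Omega\}$ be densities indexed by a nonempty open set $\Omega\subset\mathbb R^n$. The *mixture model* is
$$p_\theta=\sum_{i=1}^k a_if_{\eta_i},\qquad a_i>0,\quad \sum_i a_i=1,\quad \eta_i\ne\eta_j\ \ (i\ne j). \tag{2}$$
Let $\widetilde M$ be the set of labeled parameters in (2). Relabeling acts freely on it, and the parameter space is the manifold
$$M=\widetilde M/S_k,\qquad D=k(n+1)-1.$$
Listing the $\eta_i$ in lexicographic order represents the points of $M$ by a subset of $\mathbb R^D$ with nonempty interior, as in [1]. Whenever we discuss mixtures, we take $n,k\ge2$.

Gaussian mixtures satisfy both assumptions. Assumption 1 follows from dominated convergence. Assumption 2 holds because distinct Gaussian densities are linearly independent over the polynomials, and a nonzero parameter derivative multiplies a Gaussian density by a nonconstant polynomial.

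## III. IDQD and Embeddings of the Parameter Space

The first theorem holds for any model, whether or not it is a mixture.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\mathcal C\subset M$ is compact. Suppose a neighborhood of $\mathcal C$ admits an injective $C^1$ immersion $G$ into $\mathbb R^\lambda$. Then there is a block length $K$ with the following property. For any $N$ and $\{R_j\}$ with $\sum_j(R_j-1)\ge\lambda$, some choice of $R_j$-level vector quantizers is identifiable and regular on $\mathcal C$.*

*Consequently,*
$$D\le\lambda_{\rm id},\lambda_{\rm reg}\le2D, \tag{3}$$
*and both numbers equal $D$ when $M$ is an open subset of $\mathbb R^D$.*

*Proof:* See Appendix A. ∎

Any improvement on $\lambda\ge D$ must therefore come from the global shape of $M$. For mixtures, it comes from paths along which components exchange places without colliding.

## IV. IDQD and Interchangeable Components

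*Example 1.* Take two univariate Gaussians with unknown means and variances, so that $D=5$. The condition of [1] allows one sensor with six levels. In that case $d\Psi$ is a square matrix in the coordinates $(\eta_1,\eta_2,a_1)$.

The relabeling $(\eta_1,\eta_2,a_1)\mapsto(\eta_2,\eta_1,1-a_1)$ preserves $\Psi$ and has Jacobian determinant $-1$. Hence it reverses the sign of $\det d\Psi$. Fix $a_1=1/2$, and move $\eta_1,\eta_2$ through half a turn as antipodal points of a circle in $\Omega$. The determinant must vanish along the way. Every six-level quantizer therefore has a singular FIM somewhere on this path, whatever its block length.

The general bound is as follows.

**Theorem 2.** *Consider the mixture model, and let $P$ be the least power of two greater than $n$. There is a compact set $\mathcal C_0\subset M$, depending only on $\Omega$ and $k$, with the following property. If $\Psi:M\to\mathbb R^\lambda$ is continuous and injective on $\mathcal C_0$, or is $C^1$ with injective differential on $\mathcal C_0$, then*
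$$\lambda\ge D+(P-n-1)(k-\alpha(k)). \tag{4}$$
*In particular, under Assumption 1, both $\lambda_{\rm id}$ and $\lambda_{\rm reg}$ satisfy (4).*

*Proof:* See Appendix B. ∎

Since $\mathcal C_0$ is compact, its components stay separated and its weights stay away from zero. The failure is therefore unrelated to the familiar singularities of merging or vanishing components.

The proof uses no property of the densities. It applies to any system in the model of [1] whose message probabilities have the stated smoothness and ignore the labels. Localization of $k$ indistinguishable emitters with unknown shares of a known total power is one example.

## V. Quantizers Attaining the Lower Bound

### A. Embedding the Space of Mixtures

Let $C_k(\mathbb R^n)$ be the manifold of $k$-element subsets of $\mathbb R^n$. It carries the *permutation bundle* $\xi$, whose fiber over a subset is the space of real functions on that subset. The functions with zero sum form a subbundle $W$, and $\xi=W\oplus\mathbb R$. We use the same symbols for pullbacks. Variations of the components and of the weights give
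$$TM\cong n\xi\oplus W,\qquad TM\oplus\mathbb R\cong(n+1)\xi. \tag{5}$$

Put
$$r=(n-1)(k-\alpha(k)).$$
Let $r^+=r+1$ if $k=3$ and $n$ is odd, and let $r^+=r$ otherwise.

**Lemma 1.** *The bundle $(n+1)\xi$ over $C_k(\mathbb R^n)$ has a complement of rank $r^+$.*

*Proof:* See Appendix C. ∎

Lemma 1 leads to an immersion, which is enough for regularity. Identifiability also requires the removal of its double points.

**Lemma 2.** *Suppose $(n+1)\xi$ has a complement of rank $\rho$, and that $\ell=D+\rho-1$ satisfies*
$$2\ell\ge3n(k-1),\qquad \ell>2r. \tag{6}$$
*Then every compact $\mathcal C\subset M$ has a neighborhood with a smooth injective immersion into $\mathbb R^{D+\rho}$ of the form*
$$G(\theta)=a_1\cdots a_k\sum_{i=1}^k a_iH_i(\eta_1,\dots,\eta_k). \tag{7}$$
*The $H_i$ are smooth and satisfy $H_i(\eta_{\tau(1)},\dots,\eta_{\tau(k)})=H_{\tau(i)}(\eta_1,\dots,\eta_k)$ for $\tau\in S_k$.*

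*Proof:* See Appendix D. ∎

**Theorem 3.** *Suppose the mixture model satisfies Assumptions 1 and 2. For every compact $\mathcal C\subset M$, and every $N$ and $\{R_j\}$ with IDQD at least $D+r^+$, some block system with these alphabet sizes is identifiable and regular on $\mathcal C$.*

*Proof:* Write $\alpha=\alpha(k)$. Since $k\ge2^\alpha-1$, we have
$$k+1\ge2\alpha, \tag{8}$$
and among $k\ge2$ equality holds only for $k=3$. Take $\rho=r^+$, so that $\ell\ge2nk-2-(n-1)\alpha$. Then
$$2\ell-3n(k-1)\ge n(k+3-2\alpha)+2\alpha-4>0,$$
$$\ell-2r\ge2k-2+(n-1)\alpha>0.$$
Thus (6) holds. Apply Lemma 1, Lemma 2 and Theorem 1. ∎

### B. The Exact Threshold

If $n$ is a power of two, then $P-n-1=n-1$ and $r^+=r$. Theorems 2 and 3 give the main result.

**Theorem 4.** *Suppose the mixture model satisfies Assumptions 1 and 2 and $n$ is a power of two. Then, for every $k\ge2$,*
$$\boxed{\ \lambda_{\rm id}=\lambda_{\rm reg}=D+(n-1)(k-\alpha(k)).\ } \tag{9}$$

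Since $\alpha(k)\le\log_2(k+1)$, the ratio of (9) to $D$ tends to two as $n,k\to\infty$. Gaussian location mixtures realize every $n$. Hence the factor two in (3) cannot be reduced.

*Example 2.* Univariate Gaussian components with unknown means and variances have $n=2$. A single sensor has $\lambda+1$ levels, so it needs exactly $4k-\alpha(k)$ of them.

| Number of components $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Necessary by [1]: $3k$ | 6 | 9 | 12 | 15 | 18 | 21 | 24 |
| Exact, by Theorem 4 | **7** | **10** | **15** | **18** | **22** | **25** | **31** |
| Histogram [2], [4]: $4k-1$ | 7 | 11 | 15 | 19 | 23 | 27 | 31 |

When $k$ is a power of two, no vector quantizer improves on the histogram. For every other $k$, vector quantizers with fewer levels exist on each compact set.

## VI. Refinements

### A. Block Length for Location Mixtures

Theorem 1 does not bound $K$. An additional assumption gives a bound independent of both $\mathcal C$ and $n$.

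**Assumption 3.** The components are $f_\eta(x)=f(x-\eta)$, where the density $f$ on $\mathbb R^n$ has integrable first weak derivatives and a characteristic function with no zeros.

**Theorem 5.** *Under Assumption 3, Assumptions 1 and 2 hold, and the conclusion of Theorem 3 holds with $K=k+1$.*

*Proof:* See Appendix E. ∎

### B. Other Component Dimensions

The bound (4) reduces to $\lambda\ge D$ when $n+1$ is a power of two. For regularity, odd primes supply further obstructions.

**Theorem 6.** *Suppose the mixture model satisfies Assumptions 1 and 2.*

*(a) Let $p\le k$ be an odd prime and let $1\le j\le(n-1)/2$ be an integer. If $p\nmid\binom{n+j}{j}$, then $\lambda_{\rm reg}\ge D+(p-1)j$.*

*(b) The equality $\lambda_{\rm reg}=D$ holds if and only if $k=2$ and $n\in\{3,7\}$. In these two cases $\lambda_{\rm id}=D$ as well.*

*Proof:* See Appendix F. ∎

For fixed $n\ge3$, take $p$ to be the largest prime not exceeding $k$. The prime number theorem and Theorem 3 then give, as $k\to\infty$,
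$$(1-o(1))\left\lfloor\frac{n-1}{2}\right\rfloor k\le\lambda_{\rm reg}-D\le(n-1)k.$$

## VII. Conclusion

Under Assumptions 1 and 2, block quantization on compact parameter sets requires an IDQD between $D$ and $2D$. Open Euclidean parameter spaces attain the lower value, and mixtures approach the upper value in ratio. For mixtures whose component dimension is a power of two, (9) gives the exact requirement for both criteria.

We have not determined the exact value for general $n$. Already for $k=2$ and $\Omega=\mathbb R^n$, the space $M$ is $\mathbb R^{n+1}$ times a punctured real projective $n$-space, which ties the question to the immersion problem for projective spaces. Our constructions also give no explicit lower bound on the FIM, and we do not claim that one system attains (9) on all of $M$.

## Appendix A: Proof of Theorem 1

Fix a compact neighborhood $\mathcal C'$ of $\mathcal C$ inside the domain of $G$. Call a $C^1$ map *good* if it is injective on $\mathcal C$ and has injective differential there.

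Goodness is stable under perturbations that are $C^1$-small on $\mathcal C'$. This is clear for the differential. Suppose maps converging to a good map each identified two distinct points of $\mathcal C$. A subsequence would give either two points identified by the limit or, after normalizing their difference in a chart, a nonzero vector in the kernel of its differential.

*Step 1: Approximation by expectations.* Consider the functions
$$\theta\longmapsto\int\phi\,p_\theta^{\otimes K}, \tag{10}$$
where $K\ge1$ and $\phi$ is bounded and measurable. They form an algebra of $C^1$ functions containing the constants. Indeed, extra samples can be ignored, and products are obtained from disjoint groups of samples. By Assumption 2, this algebra separates points and detects every nonzero tangent vector.

Nachbin's theorem [15] states that a unital subalgebra with these two properties is dense in $C^1(M)$, for $C^1$ convergence on compact sets. After cutting off $G$ outside $\mathcal C'$, we obtain a good map $G^*$ whose coordinates have the form (10), with a common $K$ and bounded functions $\phi_1,\dots,\phi_\lambda$.

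*Step 2: Randomized quantizers.* Distribute these functions among the sensors, giving $R_j-1$ to sensor $j$ and padding with zero functions. Denote them by $\phi_{js}$. On observing $x$, sensor $j$ sends $s<R_j$ with probability $1/R_j+\epsilon\phi_{js}(x)$, and otherwise sends $R_j$. This is a valid rule for small $\epsilon>0$. Up to a translation and constant coordinates, its map $\Psi$ is $\epsilon G^*$, which is good.

*Step 3: Deterministic quantizers.* We use an approximate form of the purification idea in [16]. Divide the space of blocks into cubes of side $\delta$. For sensor $j$, cut each cube into $R_j$ slabs, whose volumes equal the integrals over that cube of the randomized message probabilities. Assign message $s$ to the $s$-th slab.

As $\delta\to0$, the indicators of the resulting cells converge to the randomized probabilities against every compactly supported continuous function. Since they are uniformly bounded, they converge against every $L^1$ function, uniformly on compact subsets of $L^1$. By Assumption 1, the densities $p_\theta^{\otimes K}$ and their derivatives in unit directions, for $\theta\in\mathcal C'$, form such a compact subset. The deterministic maps $\Psi$ therefore converge in $C^1$ on $\mathcal C'$ and are eventually good.

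For the last assertions, take $G$ to be a Whitney embedding of $M$ in $\mathbb R^{2D}$, or the inclusion when $M\subset\mathbb R^D$ is open. ∎

## Appendix B: Proof of Theorem 2

Put $b=P-n-1$, so that $0\le b\le n-1$.

*Step 1: Test manifolds.* Let $X_0$ be a point, and define closed manifolds
$$X_{j+1}=(X_j\times X_j\times S^b)\big/\big((x,y,v)\sim(y,x,-v)\big).$$
Their dimensions are $d_j=b(2^j-1)$.

We define maps $Z_j:X_j\to C_{2^j}(\mathbb R^n)$. Start with $Z_0=\{0\}$, regard $S^b$ as a unit sphere in $\mathbb R^n$, and set
$$Z_{j+1}(x,y,v)=(v+\epsilon_jZ_j(x))\cup(-v+\epsilon_jZ_j(y)).$$
Here $\epsilon_j>0$ is small enough to keep the two clusters disjoint. Let $\xi_j=Z_j^*\xi$.

For a bundle $\zeta$ on $X_j$, let $\zeta^{[2]}$ be the bundle on $X_{j+1}$ with fiber $\zeta_x\oplus\zeta_y$, where the involution exchanges the summands. This operation preserves direct sums, and $\xi_{j+1}=\xi_j^{[2]}$. It sends the trivial line to $\mathbb R\oplus L$, where $L$ is pulled back from the tautological line on $\mathbb{RP}^b$.

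*Step 2: A nonzero class.* We prove by induction that
$$\big\langle\bar w_{d_j}((n+1)\xi_j),[X_j]\big\rangle=1\quad\text{in }\mathbb F_2. \tag{11}$$
The case $j=0$ is immediate.

Since $\dim X_j=d_j$, the bundle $(n+1)\xi_j$ has a complement $\nu$ of rank $d_j$. Their sum is stably trivial and has rank
$$u=d_j+(n+1)2^j=2^jP-b>d_j,$$
so it is trivial. Therefore
$$\nu^{[2]}\oplus(n+1)\xi_{j+1}\cong u(\mathbb R\oplus L).$$
Let $t=w_1(L)$. Since $t^{b+1}=0$ and $b<P$, we have $(1+t)^{2^jP}=1$. It follows that
$$\bar w((n+1)\xi_{j+1})=w(\nu^{[2]})(1+t)^{-u}=w(\nu^{[2]})(1+t)^b.$$

The bundle $\nu^{[2]}$ has rank $2d_j$, so the term of degree $d_{j+1}=2d_j+b$ is $w_{2d_j}(\nu^{[2]})\,t^b$. The class $t^b$ is Poincaré dual to a fiber $X_j\times X_j$ of $X_{j+1}\to\mathbb{RP}^b$. On that fiber, $w_{2d_j}(\nu^{[2]})$ restricts to $w_{d_j}(\nu)\times w_{d_j}(\nu)$, which evaluates to one by induction. This proves (11).

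Write $k=\sum_{j\in J}2^j$ in binary, and put $X=\prod_{j\in J}X_j$. Its dimension is $d=b(k-\alpha(k))$. Place scaled copies of the configurations $Z_j$ in disjoint balls in $\Omega$, and give all components weight $1/k$. This defines a map $X\to M$. Let $T$ be the pullback of $TM$. By (5), (11) and the product formula,
$$\bar w_d(T)\ne0. \tag{12}$$

*Step 3: The obstruction.* The set $\widetilde M$ is open in an affine space on which $S_k$ acts by isometries. Choose $\epsilon>0$ so that the closed $\epsilon$-balls about lifts of the image of $X$ lie in $\widetilde M$ and project injectively to $M$. Let $\mathcal C_0$ be the union of their projections. It is compact.

For a unit vector $v$ of $T$ lying over $\theta$, use
$$\Psi(\theta+\epsilon v)-\Psi(\theta-\epsilon v)\qquad\text{or}\qquad d\Psi_\theta(v),$$
according to which hypothesis holds. This is a continuous, odd, nowhere zero map from the sphere bundle of $T$ to $\mathbb R^\lambda$.

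It defines a nowhere zero section of $\lambda$ copies of the tautological line over the projective bundle $\mathbb P(T)$. If $e$ is the first Stiefel–Whitney class of that line, then $e^\lambda=0$. On the other hand, the projective bundle formula says that integration along the fibers sends $e^{D-1+d}$ to $\bar w_d(T)$. By (12), $e^{D-1+d}\ne0$. Hence $\lambda\ge D+d$. ∎

## Appendix C: Proof of Lemma 1

We begin with an observation about a finite CW pair $(Y,A)$ satisfying $H^i(Y,A;\mathbb F_2)=0$. Let $\Lambda$ be a local system whose monodromy factors through a group of order two.

- If its fiber is a finite abelian $2$-group, then $H^i(Y,A;\Lambda)=0$. Indeed, $\Lambda$ has a filtration whose quotients are the constant system $\mathbb F_2$.
- If its fiber is finite abelian or is $\mathbb Z$, then $H^i(Y,A;\Lambda)$ is finite of odd order. In the finite case, split off the $2$-primary part. In the integral case, the group is finitely generated, and its quotient by $2$ injects into $H^i(Y,A;\mathbb F_2)$.

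The following lemma uses a symmetry to remove obstructions of odd order.

**Lemma 3.** *Let $(Y,A)$ be a finite CW pair, $\zeta$ a Euclidean bundle of rank $h$ over $Y$, and $s$ a unit section over $A$. Suppose that*

1. *$\dim Y<2(h-1)$;*
2. *$H^i(Y,A;\mathbb F_2)=0$ for all $i\ge h$;*
3. *$\zeta$ has an orthogonal automorphism that fixes $s$ and has determinant $-1$ on every fiber.*

*Then $s$ extends to a unit section over $Y$.*

*Proof:* Extend $s$ to a section of the unit disc bundle, and collapse the boundary sphere in each fiber. The fiberwise stable homotopy class of the result is the relative stable cohomotopy Euler class $\gamma$. Under condition 1, the fiberwise Freudenthal theorem says that $s$ extends to a unit section if and only if $\gamma=0$ [17, Part II, Sec. 4].

The abelian group containing $\gamma$ has a finite skeletal filtration. Its successive quotients are subquotients of
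$$H^i(Y,A;\pi^{\rm st}_{i-h}),\qquad i\ge h,$$
where the stable homotopy groups of spheres are twisted by the orientation of $\zeta$. These coefficient groups are $\mathbb Z$ for $i=h$ and finite for $i>h$. By condition 2 and the observation, every quotient has odd order.

The automorphism in condition 3 fixes $\gamma$, because any two disc-valued extensions of $s$ are linearly homotopic relative to $A$. It preserves the filtration. Since it has degree $-1$ on each fiber sphere, it acts as $-1$ on each quotient. If $\gamma$ were nonzero, its leading term would be a nonzero element equal to its own negative in a group of odd order. Thus $\gamma=0$. ∎

We use two known facts about $C_k(\mathbb R^n)$.

- It has the homotopy type of a finite complex $Y$ of dimension $(n-1)(k-1)$ [18].
- Under juxtaposition of configurations, the algebra $\bigoplus_kH_*(C_k(\mathbb R^n);\mathbb F_2)$ is generated by classes for which the number of points is a power of two [19, Part III].

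A generator on $2^j$ points has degree at most $(n-1)(2^j-1)$. A product of generators on $k$ points has at least $\alpha(k)$ factors. Hence
$$H^i(C_k(\mathbb R^n);\mathbb F_2)=0\qquad(i>r). \tag{13}$$
By (8), we also have $\dim Y\le2r$, with strict inequality unless $k=3$.

Let $h$ be the odd member of $\{r,r+1\}$. Finding a complement of rank $h$ means lifting the stable class $-(n+1)\xi$ through $BO(h)\to BO$. The fiber $O/O(h)$ is $(h-1)$-connected, and its homotopy groups through degree $2h$ are finite $2$-groups. For odd $h\ge3$, this follows from Serre's Hurewicz theorem, because its cohomology over $\mathbb Z[1/2]$ is an exterior algebra on generators of degrees $2h+1,2h+5,\dots$. For $h=1$, the fiber is $SO$, with $\pi_1=\mathbb Z/2$ and $\pi_2=0$.

The obstructions to a lift lie in
$$H^{i+1}(Y;\pi_i(O/O(h))),\qquad h\le i\le2r-1,$$
with monodromy through $\pi_1(BO)=\mathbb Z/2$. These groups vanish by (13) and the observation. So a complement $\zeta$ of rank $h$ exists.

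If $r$ is odd, or if $k=3$ and $n$ is odd, then $h=r^+$ and we are done. In the remaining case, $r$ is even and $k\ne3$, so $h=r+1$ and $\dim Y<2(h-1)$. Apply Lemma 3 with $A=\emptyset$ and the automorphism $-\mathrm{id}$, whose determinant is $-1$ because $h$ is odd. A trivial line splits off $\zeta$, leaving a complement of rank $r$. ∎

## Appendix D: Proof of Lemma 2

We use two classical theorems for a compact smooth $m$-manifold $V$, possibly with boundary. Let $\Delta$ be the diagonal of $V\times V$.

**Hirsch's theorem [20].** If $TV\oplus\zeta$ is trivial of rank $\ell'>m$, then $V$ immerses in $\mathbb R^{\ell'}$ with normal bundle $\zeta$.

**Haefliger's theorem [21], together with [22].** Let $g:V\to\mathbb R^\ell$ be an immersion, where $2\ell\ge3(m+1)$. Suppose a continuous antisymmetric map $(V\times V)\setminus\Delta\to S^{\ell-1}$ agrees near $\Delta$ with
$$\frac{g(x)-g(y)}{|g(x)-g(y)|}. \tag{14}$$
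Then $g$ is regularly homotopic to an embedding. In particular, the embedding has the same normal bundle as $g$.

*Step 1: Coordinates.* It suffices to treat $\Omega=\mathbb R^n$. A configuration is determined by its centroid $c\in\mathbb R^n$, its size $\sigma=(\sum_i|\eta_i-c|^2)^{1/2}$, and its centered and normalized shape $z$. Thus
$$C_k(\mathbb R^n)\cong\mathbb R^n\times(0,\infty)\times B,\qquad m:=\dim B=n(k-1)-1,$$
and $TB\oplus\mathbb R^{n+1}\cong n\xi$.

The function $\sum_{i<j}|z_i-z_j|^{-2}$ is smooth and proper on $B$. It has finitely many critical values, because its lift to labeled shapes is semialgebraic. A sufficiently large sublevel set $V$ is therefore a compact manifold that is homotopy equivalent to $B$ and contains all shapes from $\mathcal C$ in its interior.

*Step 2: An immersion in a hyperplane.* Let $\nu$ be the given complement. The bundle
$$TV\oplus\mathbb R^{n-1}\oplus W\oplus\nu$$
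is stably trivial. Its rank is $\ell-1=m+n+k-2+\rho>m$, so it is trivial. Hirsch's theorem gives an immersion $g:V\to\mathbb R^{\ell-1}$. Viewed in $\mathbb R^\ell$, it has normal bundle
$$\mathbb R^n\oplus W\oplus\nu. \tag{15}$$

*Step 3: Removing double points.* Triangulate $V\times V$ so that exchanging the factors is simplicial and $\Delta$ is a subcomplex. Choose a small invariant regular neighborhood $U$ of $\Delta$ such that (14) is defined on $U\setminus\Delta$. Let $\widetilde Y$ be the closure of its complement, and put $\widetilde A=\widetilde Y\cap U$. Exchange acts freely on this pair. Denote the quotient by $(Y,A)$.

With coefficients in $\mathbb F_2$, excision gives
$$H^i(\widetilde Y,\widetilde A)\cong H^i(V\times V,\Delta).$$
The right side injects into $H^i(V\times V)$, since $\Delta$ is a retract. It therefore vanishes for $i>2r$, by (13) and the Künneth formula. The Gysin sequence of the double cover contains
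$$H^i(\widetilde Y,\widetilde A)\longrightarrow H^i(Y,A)\longrightarrow H^{i+1}(Y,A).$$
The second map is injective for all $i>2r$. As $Y$ is finite dimensional, $H^i(Y,A)=0$ for all such $i$, and in particular for $i\ge\ell$.

Antisymmetric maps $\widetilde Y\to\mathbb R^\ell$ are the sections of a rank-$\ell$ bundle over $Y$. Formula (14) gives a unit section over $A$. Reflection in the last coordinate has determinant $-1$, and it fixes this section because $g$ takes values in $\mathbb R^{\ell-1}$. Also $\dim Y=2m<2(\ell-1)$. By Lemma 3, the section extends over $Y$.

Together with (14) on $U\setminus\Delta$, this extension is the map required by Haefliger's theorem. The dimension hypothesis is the first inequality in (6). We obtain an embedding $E:V\to\mathbb R^\ell$ with normal bundle (15).

*Step 4: Restoring the other parameters.* Let $\iota_z$ be the inclusion of $\mathbb R^n\oplus W_z$ into the normal space at $E(z)$. Write $a=(a_1,\dots,a_k)$, and put
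$$F(z,c,a)=E(z)+\epsilon\,\iota_z(c,\ a-\mathbf 1/k).$$
On a relatively compact neighborhood of $\mathcal C$, the argument of $\iota_z$ is bounded. For small $\epsilon>0$, the tubular neighborhood theorem shows that $F$ is an injective immersion in the variables $(z,c,a)$ there. Define
$$G=\sigma\,a_1\cdots a_k\,\big(1,F(z,c,a)\big)\in\mathbb R^{\ell+1}.$$
Dividing by the first coordinate recovers $F$, and hence $(z,c,a)$. The first coordinate then recovers $\sigma$. These recovery maps are smooth, so $G$ is an injective immersion into $\mathbb R^{D+\rho}$.

Finally, $F$ is affine in $a$ and $\sum_ia_i=1$. Thus (7) holds with $H_i=\sigma\,(1,F(z,c,e_i))$, where $e_i$ is the $i$-th coordinate vector. The required symmetry holds because $F$ does not depend on the labeling. ∎

## Appendix E: Proof of Theorem 5

Assumption 1 follows from the continuity of translation in $L^1$. For Assumption 2, divide the characteristic function of $p_\theta$ by that of $f$. The result is $\sum_ja_je^{\mathrm i\langle t,\eta_j\rangle}$, and distinct exponentials are linearly independent over the polynomials.

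Take $G$ as in (7). Choose a smooth symmetric cutoff $\chi(y_1,\dots,y_k)$ that equals one near the configurations from $\mathcal C$ and has compact support in the domain of the $H_i$. In particular, $\chi$ vanishes when two arguments coincide. Choose a smooth bump function $\kappa$ with $\kappa(0)=1$, whose support has radius less than half the least component separation in $\mathcal C$. Set
$$H(y_1,\dots,y_k,y)=\frac{\chi(y_1,\dots,y_k)}{k!}\sum_{i=1}^k\kappa(y-y_i)H_i(y_1,\dots,y_k).$$
Near $\mathcal C$ we then have
$$G(\theta)=\sum_{i_1,\dots,i_{k+1}=1}^k a_{i_1}\cdots a_{i_{k+1}}H(\eta_{i_1},\dots,\eta_{i_{k+1}}). \tag{16}$$
Indeed, a term survives only if $(i_1,\dots,i_k)$ is a permutation. Its value of $H$ is then $H_{i_{k+1}}(\eta_1,\dots,\eta_k)/k!$.

Using its Fourier series on a large cube, approximate $H$ in $C^1$ by a real trigonometric polynomial $H^*$. Because the characteristic function of $f$ has no zeros, there is a real trigonometric polynomial $\phi$ with
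$$H^*(y_1,\dots,y_{k+1})=\int\phi(x_1,\dots,x_{k+1})\prod_{i=1}^{k+1}f(x_i-y_i)\,dx.$$
Replacing $H$ by $H^*$ in (16) gives $\int\phi\,p_\theta^{\otimes(k+1)}$. This accomplishes Step 1 of Appendix A with $K=k+1$. The remaining steps do not change the block length. ∎

## Appendix F: Proof of Theorem 6

*(a)* Let $Y$ be a finite complex homotopy equivalent to the space of ordered $p$-tuples of distinct points in $\mathbb R^n$, modulo cyclic shifts. By [23, Thm. 6.1], the map
$$H^i(B(\mathbb Z/p);\mathbb F_p)\to H^i(Y;\mathbb F_p)$$
is injective for $i\le(n-1)(p-1)$. Let $y$ be the image of the polynomial generator of degree two. Then $y^{(p-1)j}\ne0$.

Map $Y$ to $M$ by placing the $p$ points in a ball in $\Omega$, fixing the other components outside it, and using equal weights. The image is compact. If a system is regular there, then $d\Psi$ and (5) give a complement $\nu$ of $(n+1)\xi$ over $Y$, of rank $\lambda-D$.

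Over $Y$, the bundle $\xi\otimes\mathbb C$ is the sum of the lines associated with all characters of $\mathbb Z/p$, together with trivial lines. Its total Chern class modulo $p$ is
$$\prod_{i=0}^{p-1}(1+iy)=1-y^{p-1}.$$
The total Chern class of $\nu\otimes\mathbb C$ is therefore $(1-y^{p-1})^{-(n+1)}$, and
$$c_{(p-1)j}(\nu\otimes\mathbb C)=\binom{n+j}{j}y^{(p-1)j}\ne0.$$
Hence $\lambda-D\ge(p-1)j$.

*(b)* Suppose $\lambda_{\rm reg}=D$. Then $TM$ is trivial over every compact set. Let two components of equal weight move as antipodal points of a small sphere, and fix the others. This gives a map $\mathbb{RP}^{n-1}\to M$ under which $\xi$ is stably the tautological line $L$. By (5), $(n+1)L$ is stably trivial.

By Adams [24], the order of $L-1$ in reduced real K-theory is $2^{\varphi}$, where $\varphi$ counts the integers in $[1,n-1]$ congruent to $0,1,2$ or $4$ modulo $8$. For $n=2,\dots,8$, the orders are $2,4,4,8,8,8,8$. For $n\ge9$, the order exceeds $n+1$. It therefore divides $n+1$ only for $n=3,7$. For these two values, part (a) with $p=3$ and $j=1$ excludes $k\ge3$.

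Conversely, let $k=2$ and $n\in\{3,7\}$. Since $C_2(\mathbb R^n)\simeq\mathbb{RP}^{n-1}$, the same theorem shows that $(n+1)\xi$ has a complement of rank zero. Now $\ell=2n$ and $r=n-1$ satisfy (6). Lemma 2 and Theorem 1 give $\lambda_{\rm reg}=\lambda_{\rm id}=D$. ∎

## References

[1] J. Zhang, R. S. Blum, L. Kaplan, and X. Lu, "A fundamental limitation on maximum parameter dimension for accurate estimation with quantized data," arXiv:1605.07679, 2016.

[2] A. T. Kalai, A. Moitra, and G. Valiant, "Efficiently learning mixtures of two Gaussians," in *Proc. STOC*, 2010.

[3] A. Moitra and G. Valiant, "Settling the polynomial learnability of mixtures of Gaussians," in *Proc. FOCS*, 2010.

[4] F. Antonazzo, C. Biernacki, and C. Keribin, "Frugal Gaussian clustering of huge imbalanced datasets through a bin-marginal approach," *Stat. Comput.*, vol. 33, 2023.

[5] C. Améndola, J.-C. Faugère, and B. Sturmfels, "Moment varieties of Gaussian mixtures," arXiv:1510.04654, 2015.

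[6] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," in *Proc. NeurIPS*, 2023.

[7] R. A. Vandermeulen and C. D. Scott, "On the identifiability of mixture models from grouped samples," arXiv:1502.06644, 2015.

[8] T. Heinosaari, L. Mazzarella, and M. M. Wolf, "Quantum tomography under prior information," *Commun. Math. Phys.*, vol. 318, 2013.

[9] M. Kech, P. Vrana, and M. M. Wolf, "The role of topology in quantum tomography," arXiv:1503.00506, 2015.

[10] F. R. Cohen and D. Handel, "$k$-regular embeddings of the plane," *Proc. Amer. Math. Soc.*, vol. 72, 1978.

[11] M. E. Chisholm, "$k$-regular mappings of $2^n$-dimensional Euclidean space," *Proc. Amer. Math. Soc.*, vol. 74, 1979.

[12] P. V. M. Blagojević, W. Lück, and G. M. Ziegler, "On highly regular embeddings," *Trans. Amer. Math. Soc.*, vol. 368, 2016.

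[13] P. V. M. Blagojević, F. R. Cohen, M. C. Crabb, W. Lück, and G. M. Ziegler, *Equivariant Cohomology of Configuration Spaces Mod 2: The State of the Art*, Lecture Notes in Math. 2282. Springer, 2021.

[14] R. L. Cohen, "The immersion conjecture for differentiable manifolds," *Ann. of Math.*, vol. 122, 1985.

[15] L. Nachbin, "Sur les algèbres denses de fonctions différentiables sur une variété," *C. R. Acad. Sci. Paris*, vol. 228, 1949.

[16] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Elimination of randomization in certain statistical decision procedures and zero-sum two-person games," *Ann. Math. Statist.*, vol. 22, 1951.

[17] M. Crabb and I. James, *Fibrewise Homotopy Theory*. Springer, 1998.

[18] P. V. M. Blagojević and G. M. Ziegler, "Convex equipartitions via equivariant obstruction theory," *Israel J. Math.*, vol. 200, 2014.

[19] F. R. Cohen, T. J. Lada, and J. P. May, *The Homology of Iterated Loop Spaces*, Lecture Notes in Math. 533. Springer, 1976.

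[20] M. W. Hirsch, "Immersions of manifolds," *Trans. Amer. Math. Soc.*, vol. 93, 1959.

[21] A. Haefliger, "Plongements différentiables dans le domaine stable," *Comment. Math. Helv.*, vol. 37, 1962/63.

[22] A. Haefliger and M. W. Hirsch, "Immersions in the stable range," *Ann. of Math.*, vol. 75, 1962.

[23] P. V. M. Blagojević, W. Lück, and G. M. Ziegler, "Equivariant topology of configuration spaces," *J. Topol.*, vol. 8, 2015.

[24] J. F. Adams, "Vector fields on spheres," *Ann. of Math.*, vol. 75, 1962.
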